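# Learning Regular Languages with Monotone Partitions from Minimal Counter-examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic symbolic automata over partially ordered alphabets in which the transitions leaving each state form a monotone partition, that is, a partition into order-convex blocks. Mens and Maler sketched how to learn such automata from minimal counter-examples when the blocks are stacked in layers. We ask what happens without that restriction. Suppose that the alphabet has a least element and joins, that the target has $n$ states, and that in each partition every letter lies above a minimal point of its block, with at most $l$ such points in total. Then $O(nl^2\log 2l+nl\log n)$ equivalence queries with minimal counter-examples suffice, whatever the size and dimension of the alphabet. Over $\mathbb N^d$ and $\mathbb R_{\ge0}^d$, the optimal number of queries for deterministic learners is $nl$ for $d\le3$ and $nl^2$ for every $d\ge4$, up to a factor $O(\log 2nl)$, with or without membership queries. These results count queries only: running time and hypothesis size are not polynomially bounded.

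## Introduction

This paper determines, up to a logarithmic factor, how many minimal counter-examples are needed to learn a symbolic automaton whose transitions form monotone partitions of an alphabet such as $\mathbb N^d$. The answer depends on the number of states and on the number of *corners*, the minimal points of the partition blocks. It changes between dimensions three and four and then stays the same in all higher dimensions.

Mens and Maler [MM15] adapted Angluin's algorithm [Ang87] to large ordered alphabets. Their teacher returns minimal counter-examples, each of which reveals a state or a boundary point, so the number of queries does not depend on the size of the alphabet. For partial orders they proposed monotone partitions as the counterpart of partitions into intervals. Their algorithm, however, is sketched only for a subclass, which we call *layered*, whose blocks are successive differences of suitably nested upward-closed sets. It is natural to ask whether a polynomial, alphabet-independent bound holds for all monotone partitions with finitely many corners.

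Neither of the obvious approaches gives such a bound. Converting a partition to a layered one may take exponentially many points (Example 1.4). Collecting the corners from the teacher does not work either. When two blocks behave alike, a corner may be visible only through its joins with other letters, and there can be exponentially many such joins. Indeed, if guards may be arbitrary Boolean combinations of $l$ cones, then $2^{\Omega(l)}$ queries can be necessary (Proposition 5.4).

We show that the answer is nevertheless positive. For targets with $n$ states and at most $l$ corners per state, we prove the following.

- Over every alphabet with a least element and joins, $O(nl^2\log 2l+nl\log n)$ minimal counter-examples suffice (Theorem 3.2).
- Over $X^d$, with $X$ a total order with a least element and $d\le3$, $O(nl\log 2nl)$ suffice (Theorem 4.2).
- If $n,l\ge3$ and $|X|\ge l$, a deterministic learner needs $\Omega(nl)$ queries in every dimension and $\Omega(nl^2)$ when $d\ge4$, even if it may ask membership queries (Theorem 5.2).

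Our learners ask no membership queries and are not told $n$ or $l$. They may submit any symbolic automaton as a hypothesis, and they are not computationally efficient.

Over finite alphabets, lexicographically least counter-examples were shown to replace membership queries in [IJ91, BBS00], with bounds proportional to the alphabet size. General learners for symbolic automata [DD17, AD18] rely on a procedure for learning the guards, which is the missing ingredient here; see [FFZ23] for limits of that approach. The closest results on guards concern Boolean functions. Layered partitions with two labels correspond to the exclusive-or expansions of [TSM00], which are learned there from membership and equivalence queries at constant depth. Bshouty [Bsh25] treats functions of $k$ monotone functions on a finite lattice, with a bound that is exponential in $k$ and depends on the lattice. The monotone term decision lists of [GLR01] are another special case of monotone partitions, and Corollary 5.3 gives nearly tight bounds for them. These three works use arbitrary counter-examples and also bound running time.

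Generic query bounds based on halving or on the Littlestone dimension [Lit88], including recent ones for teachers that return a simplest counter-example [BLM+26], do not give our main result. That dimension grows with $d$ already for a single cone in $\{0,1\}^d$, and it is infinite over $\mathbb N$. We know of no earlier bound for monotone partitions, or for monotone term decision lists, that is polynomial and independent of the dimension.

Our learner never tries to locate the corners. It over-approximates the region belonging to each corner by Horn rules, and we show that a suitably chosen pair of regions can be separated permanently in one step. Descriptions by pairwise separators also occur for disjoint boxes, in a different query model [BMSS26]. Since the right step is unknown, all possibilities are run together under a weighted vote. That device is due to Littlestone and Warmuth [LW94], and its version with splitting voters to Auer and Long [AL99].

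Section 1 fixes the model. Section 2 introduces the tables kept by the learner, and Section 3 presents the algorithm. Section 4 treats dimension at most three, and Section 5 proves the lower bounds. Logarithms are in base 2.

## 1. Automata with Monotone Partitions

Unless stated otherwise, $\Sigma$ is a partially ordered set with a least element $\mathbf 0$ in which any two letters have a *join* (least upper bound) $x\vee y$. The main example is $X^d$, ordered coordinatewise, where $X$ is a total order with least element $0$. The *cone* of $x$ is $B^+(x)=\{y:y\ge x\}$, and $B^+(F)$ is the union of the cones of the elements of $F$. Words of equal length are compared letter by letter, and words of different lengths are incomparable. The words "above" and "below" allow equality.

**Definition 1.1 (Monotone Partition).** A finite partition of $\Sigma$ is *monotone* if each block $P$ is convex: $x\le y\le z$ and $x,z\in P$ imply $y\in P$. Its *corners* are the minimal elements of its blocks. We require throughout that there are finitely many corners and that every letter is above a corner of its own block.

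The last requirement is automatic over finite alphabets and over $\mathbb N^d$. Over $\mathbb R_{\ge0}$ it says that the intervals are left-closed.

The *cell* $P_t$ of a corner $t$ consists of the letters above $t$ in the block of $t$. The cells cover $\Sigma$, possibly with overlaps, and convexity gives

$$x\in P_t\ \text{ and }\ t\le y\le x\quad\Longrightarrow\quad y\in P_t. \tag{1}$$

**Definition 1.2 (Symbolic Automaton).** A *symbolic automaton of type $(n,l)$* is a complete deterministic automaton $(\Sigma,Q,\delta,q_0,F)$ with $n$ states, together with a monotone partition for each state $q$. The partition has at most $l$ corners, and $\delta(q,\cdot)$ is constant on its blocks. Different blocks may lead to the same state.

Here $l$ counts all the corners of a state, whereas in [MM15] it counts the points of one layer.

For a finite $V\subseteq\Sigma$, let $\langle V\rangle$ be the finite set of joins of subsets of $V$, including $\mathbf 0$. Let $\pi_V(x)$ be the join of the elements of $V$ below $x$, and extend $\pi_V$ to words letter by letter. A language is *$V$-based* if it is the inverse image under $\pi_V$ of a regular language over $\langle V\rangle$.

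**Proposition 1.3 (Finite Basis).** *Every $V$-based language is recognized by a symbolic automaton. The language of a symbolic automaton is $V$-based for every finite $V$ containing its corners. These languages are closed under Boolean operations. In a $V$-based language, every word is above a minimal word, and all minimal words belong to $\langle V\rangle^*$.*

*Proof.* The map $\pi_V$ is monotone and idempotent, and $\pi_V(x)\le x$. Its fibers therefore form a monotone partition with corners $\langle V\rangle$, which gives the first claim. If $V$ contains the corners and $x\in P_t$, then $\pi_V(x)\in P_t$ by (1), which gives the second. Boolean operations can be performed over a common $V$. Finally, a $V$-based language that contains $w$ contains $\pi_V(w)\le w$, and $\langle V\rangle^*$ has finitely many words of each length. ∎

Let $L$ be the target language. In an *equivalence query* the learner submits a symbolic automaton with language $H$. The teacher either confirms that $H=L$ or returns a *minimal counter-example*, any minimal word $w$ of the symmetric difference. The word need not be shortest, so the teacher of [MM15] is a special case. Such an answer determines $L$ on all words below $w$: it disagrees with $H$ on $w$ and agrees with $H$ on every smaller word.

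A partition is *layered* if its blocks are $U_i\setminus U_{i+1}$ for $0\le i<m$, where $U_i=B^+(F_i)$, the sets $F_i$ are finite, $F_0=\{\mathbf 0\}$, $F_m=\emptyset$, and each point of $F_{i+1}$ is strictly above a point of $F_i$.

**Example 1.4.** Group the coordinates of $\{0,1\}^{2k}$ into $k$ pairs. Let $p(x)$ be the index of the last nonzero pair, with $p(\mathbf 0)=0$. Let $L$ consist of the one-letter words with $p(x)$ odd. The level sets of $p$ form a monotone partition, and $L$ has type $(3,2k+1)$.

Suppose that an automaton for $L$ has a layered partition at its initial state. Let $a(x)$ be the largest number of changes of membership along an increasing chain ending at $x$. Every such chain visits the layers in order. Some such chain visits all layers up to that of $x$, because each letter of $U_{i+1}$ is above a minimal letter of $U_i$, and the latter is not in $U_{i+1}$. Hence $a$ is constant on layers.

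A letter $y$ with exactly one 1 in each pair has $a(y)=k$. A smaller letter has fewer than $k$ ones and therefore a smaller value of $a$. So $y$ is minimal in its layer and belongs to some $F_i$. The layered partition thus needs at least $2^k$ points. ∎

## 2. Symbolic Tables

A table guesses the transition graph of the target, with one symbol for each corner. It records constraints on the letters that each symbol may stand for. A *rule* is a pair of letters, written $z\to e$. A letter $x$ *obeys* it if $z\le x$ implies $e\le x$.

**Definition 2.1 (Table).** A *table* consists of:

- a finite set of states, with an initial state and a set of accepting states;
- pairwise disjoint, finite, nonempty sets of *symbols* $I_q$, one for each state $q$;
- for each symbol $i$, a state $\tau(i)$, a finite set $R_i$ of rules and a finite set $N_i$ of *forbidden* letters;
- a partial function $\mu$ from unordered pairs $\{i,j\}\subseteq I_q$, with $i=j$ allowed, to letters. Each defined value $\mu(i,j)$ is an *evidence at $q$* and has an *owner*, which is $i$ or $j$.

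A table is *blank* if it has no rules, forbidden letters or evidences.

The semantics $[i]$ of a symbol is the set of letters that obey all rules of $R_i$ and are above no letter of $N_i$. For $i,j\in I_q$, let $z(i,j)$ be the least letter obeying $R_i\cup R_j$. To compute it, start from $y=\mathbf 0$ and replace $y$ by $y\vee e$ whenever it violates a rule $z\to e$. Each rule is used at most once, and $y$ stays below every letter that obeys the rules. Consequently,

$$x\in[i]\cap[j]\quad\Longrightarrow\quad z(i,j)\le x\ \text{ and }\ z(i,j)\in[i]\cap[j]. \tag{2}$$

We consider only tables obtained from blank ones by the following *moves*. Each acts on an ordered pair $(i,j)$ of symbols of one state, with $z=z(i,j)$.

- **Record**, allowed if $\mu(i,j)$ is undefined: set $\mu(i,j)=z$, with owner $i$.
- **Forbid**, allowed if $i\ne j$ and $[i]\cap[j]\ne\emptyset$: add $z$ to $N_j$.
- **Split at a letter $e$**, allowed under the same condition as Forbid: add $z\to e$ to $R_j$ and add $e$ to $N_i$.

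Rules are never removed, so $\mu(i,j)\le z(i,j)$ whenever $\mu(i,j)$ is defined.

**Lemma 2.2 (Number of Moves).** *A table with $n$ states and at most $l$ symbols per state undergoes at most $nl^2$ moves.*

*Proof.* The sets $[i]$ can only shrink. By (2), all letters of $[i]\cap[j]$ are above $z$, so both Forbid and Split make this intersection empty. Each state therefore admits at most $\binom l2$ such moves. It also admits at most $\binom{l+1}2$ Record moves, and the two numbers add up to $l^2$. ∎

The sets $[i]$ need not form a partition, so the language of a table has to be defined with some care. When several symbols claim a letter, we settle the competition by looking at smaller letters.

Let $V$ be the set of letters occurring in the table, and write $\pi=\pi_V$. Note that $x\in[i]$ if and only if $\pi(x)\in[i]$. Put $r(i,j)=\mu(i,j)$ if this is defined, and $r(i,j)=z(i,j)$ otherwise. Then $r(i,j)=r(j,i)\in\langle V\rangle$.

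**Definition 2.3 (Language of a Table).** Define $h(q,w)\in\{+,-\}$ as follows. Let $h(q,\epsilon)=+$ exactly when $q$ is accepting. For a letter $x$ and a word $v$, use the first clause that applies.

- **(a)** If $\pi(x)<x$, then $h(q,xv)=h(q,\pi(x)v)$.
- **(b)** If $x$ is an evidence at $q$ with owner $i$, then $h(q,xv)=h(\tau(i),v)$. If there are several owners, take the first in a fixed order.
- **(c)** Otherwise, let $J=\{i\in I_q:x\in[i]\}$. Then $h(q,xv)=+$ exactly when some $i\in J$ satisfies
$$r(i,j)<x\quad\text{and}\quad h(q,r(i,j)\,v)=+\qquad\text{for all } j\in J.$$

The language $L(T)$ of the table $T$ is $\{w:h(q_0,w)=+\}$.

**Proposition 2.4 (Regularity).** *The language $L(T)$ is well defined and $V$-based.*

*Proof.* Each recursive call shortens the word or replaces its first letter by a smaller element of the finite set $\langle V\rangle$. Hence the recursion terminates. It computes the vector $(h(q,xv))_q$ from $\pi(x)$ and the vector $(h(q,v))_q$. Thus a finite automaton reading $\pi(w)$ backwards decides whether $w\in L(T)$. ∎

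Fix a symbolic automaton for the target $L$.

**Definition 2.5 (Sound Table).** A table is *sound* if:

- it has the same states, initial state and accepting states as the target;
- the symbols $i\in I_q$ are in bijection with the corners $t_i$ of $q$, and $\tau(i)=\delta(q,t_i)$;
- the cell $P_i$ of $t_i$ is contained in $[i]$;
- every evidence lies in the cell of its owner.

The blank table with the transition graph of the target is sound.

**Example 2.6.** Over $\mathbb N^2$, let $L$ consist of the one-letter words $(x_1,x_2)$ with $x_1\ge3$ and $x_2<5$. At the initial state take the blocks $\{x_1<3,\ x_2<5\}$, $L$ and $\{x_2\ge5\}$. Their corners are $t_1=(0,0)$, $t_2=(3,0)$ and $t_3=(0,5)$.

Splitting the pair of symbols $(1,2)$ at the letter $(3,0)$ gives $[1]=\{x_1<3\}$ and $[2]=\{x_1\ge3\}$. Now $z(2,3)=(3,0)$. Splitting the pair $(2,3)$ at the letter $(3,5)$ gives $[2]=L$ and $[3]=\Sigma\setminus L$. The table is sound and separates the accepted letters from the rejected ones. Yet the corner $t_3$ does not occur in it, and $[3]$ is not convex. ∎

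## 3. Learning Languages over Alphabets with Joins

We first explain how a single table responds to a counter-example. It produces a short list of successors, and if the table is sound then so is one of them. The learner cannot tell which one, so it keeps them all.

Let $w$ be a minimal counter-example to $L(T)$. Starting from the initial state, read $w$ for as long as the next letter is an evidence at the current state, moving as in clause (b). If this consumes all of $w$, then $T$ has no successors. Otherwise $w=uxv$, where $u$ leads to a state $q$ and $x$ is not an evidence at $q$.

Let $f(y)\in\{+,-\}$ be the classification of $uyv$ by $L$. An *exit* of a letter $z$ is a minimal element of

$$E(z)=\{y: z\le y\le x,\ f(y)\ne f(z)\}.$$

The function $f$ is constant on the cells of the state that $u$ reaches in the target. If $y\in E(z)$ lies in such a cell $P_t$, then by (1) the letter $z\vee t\le y$ also lies in $E(z)$. So every element of $E(z)$ is above an exit, and there are no more exits than that state has corners.

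The *successors* of $T$ for $w$ are the tables obtained by one allowed move at $q$. A Split of $(i,j)$ at $e$ is included only if $e$ is an exit of $z(i,j)$ and $z(i,j)$ has at most $|I_q|$ exits. There are at most

$$|I_q|^2(2+|I_q|)\le 3|I_q|^3$$

successors, and they depend only on $T$, $w$ and the restriction of $L$ to words below $w$.

**Lemma 3.1 (Sound Successor).** *If $T$ is sound and $w$ is a minimal counter-example to $L(T)$, then some successor of $T$ for $w$ is sound.*

*Proof.* Evidences lie in the cells of their owners, so clause (b) follows the transitions of the target. A word read entirely by (b) is therefore classified correctly. Hence $w=uxv$ as above, and $\delta(q_0,u)=q$. In particular, $f$ is constant on each $P_i$ with $i\in I_q$, and no letter has more than $|I_q|$ exits.

Put $g(y)=h(q,yv)=h(q_0,uyv)$. The minimality of $w$ gives

$$g(x)\ne f(x),\qquad g(y)=f(y)\ \text{ for all } y<x. \tag{3}$$

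Call two symbols $i,j\in I_q$ a *conflict* if

- $t_i\le x$ and $t_j\le x$,
- $f(t_i)\ne f(t_j)$, and
- $[i]\cap[j]$ contains a letter below $x$.

*Case 1: there is a conflict.* Choose one for which $z=z(i,j)$ is minimal. By (2), $z\le x$ and $z\in[i]\cap[j]$. Choose $k\in I_q$ with $z\in P_k$. After exchanging $i$ and $j$ if necessary,

$$f(t_j)\ne f(z)=f(t_k).$$

Since $t_k\le z\le x$ and $z\in P_k\subseteq[k]$, the symbols $k,j$ are also a conflict. By (2), $z(k,j)\le z$, and minimality gives $z(k,j)=z$. We apply a move to $(k,j)$.

If $z\vee t_j\notin P_j$, then by (1) no letter of $P_j$ is above $z$. So Forbid preserves soundness.

If $z\vee t_j\in P_j$, then $f(z\vee t_j)=f(t_j)\ne f(z)$. Also $z\vee t_j\le x$, so $z$ has an exit $e\le z\vee t_j$. Every letter of $P_j$ is above $t_j$ and therefore obeys $z\to e$. No letter of $P_k$ is above $e$: otherwise $t_k\le z\le e$ and (1) would give $e\in P_k$, contradicting $f(e)\ne f(z)$. So Split at $e$ preserves soundness.

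*Case 2: there is no conflict.* Choose $i\in I_q$ with $x\in P_i$. Then

$$f(y)=f(x)\quad\text{for all } y\in[i] \text{ with } y\le x, \tag{4}$$

since otherwise $i$ and a symbol whose cell contains $y$ would be a conflict. In particular $f(\pi(x))=f(x)$. If $\pi(x)<x$, then $g(x)=g(\pi(x))=f(\pi(x))=f(x)$, contrary to (3). As $x$ is not an evidence at $q$, the value $g(x)$ is given by clause (c). The set $J$ of that clause contains $i$.

Let $j\in J$. Then $r(i,j)\le z(i,j)\le x$, and we claim that

$$f(r(i,j))=f(x).$$

If $\mu(i,j)$ is undefined or has owner $i$, then $r(i,j)\in[i]$ and (4) applies. Otherwise $r(i,j)\in P_j$, so $t_j\le x$. Since $x\in[i]\cap[j]$ and there is no conflict, $f(r(i,j))=f(t_j)=f(t_i)=f(x)$.

Suppose that $r(i,j)<x$ for all $j\in J$. By (3), $g(r(i,j))=f(x)$ for all these $j$. If $f(x)=+$, then $i$ passes the test in (c). If $f(x)=-$, then every $j\in J$ fails it, because $g(r(j,i))=-$. Either way $g(x)=f(x)$, a contradiction.

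Hence $r(i,j)=x$ for some $j\in J$. Since $x$ is not an evidence at $q$, the value $\mu(i,j)$ is undefined and $z(i,j)=x\in P_i$. So Record on $(i,j)$ preserves soundness. ∎

The learner works in phases with a doubling budget. Put

$$c(n,l)=nl^2\log(2l)+nl\log n.$$

A *table of type $(n,l)$* has states $1,\dots,n$, initial state $1$, and at most $l$ consecutively numbered symbols per state. It carries $(n,l)$ as a tag. After $k$ moves its *weight* is $(2l)^{3(nl^2-k)}$, which is at least 1 by Lemma 2.2.

**Algorithm 1.** For $b=1,2,4,\dots$ run the following phase.

1. Let the multiset $\mathcal T$ consist of all blank tables of all types $(n,l)$ with $c(n,l)\le b$.
2. While $\mathcal T$ is not empty:
   1. Let $H$ be the set of words accepted by tables carrying more than half of the weight of $\mathcal T$.
   2. Submit $H$. Stop if it is correct, and otherwise receive a minimal counter-example $w$.
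   3. For every $T\in\mathcal T$ that misclassifies $w$, choose a minimal counter-example $w_T\le w$ to $L(T)$, and replace $T$ by its successors for $w_T$.

The hypothesis $H$ has a symbolic automaton by Propositions 1.3 and 2.4. The last step needs no further queries, because $L$ is known below $w$.

That step is also effective. Let $V$ consist of the letters of $w$ and of all tables in $\mathcal T$. On words below $w$, both $L$ and $L(T)$ are invariant under $\pi_V$. So $w_T$ and the exits can be found by a finite search over $\langle V\rangle$. By (2), emptiness of $[i]\cap[j]$ is decided by testing $z(i,j)$. The learner thus uses only $\mathbf 0$, comparisons and joins.

**Theorem 3.2 (Alphabet-Independent Bound).** *Let $\Sigma$ have a least element and joins. With minimal counter-examples, Algorithm 1 learns every language recognized by a symbolic automaton of type $(n,l)$ using at most*

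$$52\,\bigl(nl^2\log(2l)+nl\log n\bigr)$$

*equivalence queries and no membership queries.*

*Proof.* Consider the phase with budget $b$. At most $b^2\le2^{2b}$ types take part. A type $(n',l')$ contributes at most $(2l'\,n'^{\,l'})^{n'}\le2^b$ blank tables, each of weight at most $2^{3b}$. The initial total weight is therefore at most $2^{6b}$.

A replaced table has at most $3l'^3$ successors, each lighter by a factor $8l'^3$. The replaced tables carry at least half of the total weight. Each counter-example thus multiplies the total by at most

$$\tfrac12+\tfrac12\cdot\tfrac38=\tfrac{11}{16}<2^{-1/2}.$$

All weights are at least 1, so the phase asks at most $12b+1\le13b$ queries.

If $b\ge c(n,l)$, then $\mathcal T$ initially contains a sound table. By Lemma 3.1 it always contains one, so the phase can end only with a correct hypothesis. The first such $b$ is less than $2c(n,l)$, and the budgets up to it sum to less than $4c(n,l)$. ∎

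The language of Example 1.4 is thus learned from $O(k^2\log 2k)$ counter-examples. A learner that builds a layered partition one point at a time needs $2^k$.

## 4. Learning Languages in Dimension at Most Three

The quadratic term in Theorem 3.2 pays for the interactions between pairs of corners. In dimension at most three, all these interactions are determined by a constant number of values per corner.

Over $\{0,\dots,M\}^d$, a *ray* of $t$ is the set of letters above $t$ that agree with $t$ outside one given coordinate. By (1), the cell $P_t$ meets each of the $d$ rays of $t$ in an initial segment. We call the lengths of these segments the *ray lengths* of $t$.

**Lemma 4.1 (Rays).** *Let $d\le3$, and let $g$ be a function on $\{0,\dots,M\}^d$ that is constant on the blocks of a monotone partition. Then $g$ is determined by the corners, their ray lengths and their values under $g$.*

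*Proof.* Let $g'$, with cells $P'_t$, have the same data. Given $x$, choose corners $s,t$ with $x\in P_s\cap P'_t$. By (1), the letter $y=s\vee t$ also lies in $P_s\cap P'_t$.

Each coordinate of $y$ agrees with $s$ or with $t$. Since $d\le3$, one of the two differs from $y$ in at most one coordinate, and by symmetry we may assume that it is $s$. Then $y$ lies on a ray of $s$, and equality of the ray lengths gives $y\in P'_s$. Therefore

$$g(x)=g(s)=g'(s)=g'(y)=g'(x).\qquad∎$$

It remains to run the halving algorithm [Lit88] while the coordinates of the corners are still unknown. We do so by guessing their ranks.

**Theorem 4.2 (Low Dimension).** *Let $X$ be a total order with a least element, and let $d\le3$. Languages over $X^d$ recognized by symbolic automata of type $(n,l)$ can be learned from $O(nl\log 2nl)$ equivalence queries with minimal counter-examples.*

*Proof.* Use phases $b=1,2,4,\dots$ and put $M=3b$. A *model* is a language over $\{0,\dots,M\}^d$ recognized by a symbolic automaton with at most $b$ corners in all states together. By Lemma 4.1, a model is specified by its initial and accepting states and, for each corner, its source state, successor state, coordinates and ray lengths. A *candidate* is a model together with a sequence $\rho_1,\dots,\rho_M\in\{0,\dots,M\}$, and we set $\rho_0=0$. There are $2^{O(b\log 2b)}$ candidates.

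A phase starts with all candidates. It keeps a list $\xi_0=0,\xi_1,\dots,\xi_k$ consisting of $0$ and the other coordinate values seen in its counter-examples, in order of first appearance. To classify a word, a candidate replaces each coordinate $\xi$ by $\rho_s$, where $\xi_s$ is the largest listed value not exceeding $\xi$, and consults its model.

The learner submits the majority vote of the candidates, which is $\{\xi_0,\dots,\xi_k\}^d$-based. If the counter-example contains unlisted values, they are appended to the list. Otherwise the candidates that misclassify it, at least half of them, are deleted. The phase is abandoned when $k>M$ or no candidate remains. It therefore asks $O(b\log 2b)$ queries.

We show that a phase with $b\ge nl$ is not abandoned. Let $G=\{\gamma_0<\dots<\gamma_m\}$ consist of $0$ and all coordinates of corners of the target. Then $m\le M$. While the list is contained in $G$, the target and the hypothesis are both $G^d$-based. By Proposition 1.3, the next counter-example is then a word over $G^d$. So the list stays inside $G$, and $k\le M$.

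Let $\varphi$ act on coordinates by $s\mapsto\gamma_{\min(s,m)}$. The inverse images of the target's blocks are convex, and their corners are the rank vectors of the target's corners. Thus $\varphi^{-1}(L)$ is a model.

At any moment, take a candidate with this model in which $\rho_s$ is the rank of $\xi_s$ in $G$ for all $s\le k$. It classified correctly every counter-example that caused deletions, since each of those used only values listed at the time. So it has not been deleted.

The phase therefore ends with a correct hypothesis. Summing over the phases gives the bound. ∎

## 5. On Complexity

The lower bounds of this section hold for deterministic learners that may use arbitrarily large hypotheses and may also ask membership queries. They hold even for the following teacher. Fix a linear extension of the order on $\Sigma$, and let $\prec$ order words first by length and then lexicographically. The teacher returns the $\prec$-least counter-example, which is both shortest and minimal. It exists by Proposition 1.3, or trivially when $\Sigma$ is finite.

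All the bounds follow from one standard adversary argument.

**Lemma 5.1 (Independent Sets of Words).** *Let $L_0,W_1,\dots,W_k$ be pairwise disjoint sets of words, where each $W_i$ has a least element $w_i$. If all the languages $L_0\cup\bigcup_{i\in S}W_i$ are possible targets, then at least $k$ queries are needed on one of them.*

*Proof.* Number the sets so that $w_1\prec\dots\prec w_k$. The teacher decides the statements $i\in S$ one at a time. A membership query requires at most one decision.

On an equivalence query, the teacher takes the first undecided $i$ and decides it so that the hypothesis errs on $w_i$. All remaining targets agree on all words up to and including $w_i$, so they share the same least counter-example. After fewer than $k$ queries, at least two targets are consistent with the answers. ∎

**Theorem 5.2 (Lower Bounds).** *Let $n,l\ge3$, and let $X$ be a total order with a least element and at least $l$ elements. A deterministic learner for automata of type $(n,l)$ over $X^d$ needs at least $(n-2)(l-1)$ queries in the worst case. If $d\ge4$, it needs at least*

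$$(n-2)\left\lfloor\frac{l+1}{4}\right\rfloor^2$$

*queries, even when every partition has at most four blocks.*

*Proof.* Name $l$ elements of $X$, starting with the least, $0<1<\dots<l-1$. Use states $q_1,\dots,q_{n-2}$, with $q_1$ initial, one accepting state $q_+$, and a rejecting sink. All letters lead from $q_+$ to the sink. A block $D_0$ containing $\mathbf 0$ leads from $q_p$ to $q_{p+1}$, and from $q_{n-2}$ to the sink.

For the first bound, cut the first coordinate at $1,\dots,l-1$ to obtain blocks $D_0,\dots,D_{l-1}$. From each $q_p$, each $D_s$ with $s\ge1$ may lead to $q_+$ or to the sink. Apply Lemma 5.1 to the sets $D_0^{p-1}D_s$.

For the second bound, put $m=\lfloor(l+1)/4\rfloor$. Ignore all coordinates after the fourth, and write letters as $(y,y')\in X^2\times X^2$. Define

$$A(y)=\{i\in\{1,\dots,m\}:(i,m+1-i)\le y\}.$$

This set grows with $y$ and is an interval of integers. Hence $|A(y)|\ge2$ exactly when $y\ge(i+1,m+1-i)$ for some $1\le i<m$. For $S\subseteq\{1,\dots,m\}^2$, partition the alphabet as follows.

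- $D_0$: both $A(y)$ and $A(y')$ are empty.
- $D_1$: $A(y)=\{i\}$ for some $i$, and either $A(y')=\emptyset$ or $A(y')=\{j\}$ with $(i,j)\in S$.
- $D_2$: $A(y')=\{j\}$ for some $j$, and either $A(y)=\emptyset$ or $A(y)=\{i\}$ with $(i,j)\notin S$.
- $D_3$: $|A(y)|\ge2$ or $|A(y')|\ge2$.

The block $D_0$ is downward closed and has one corner. The block $D_3$, omitted if empty, is upward closed and has $2(m-1)$ corners.

A letter between two letters of $D_1$ has the same set $A(y)$ as both. Its set $A(y')$ is empty or equal to that of the upper letter. So $D_1$ is convex, and its corners are the $m$ letters $((i,m+1-i),(0,0))$. The same argument applies to $D_2$. For every $S$, the partition is therefore monotone with $4m-1\le l$ corners.

Choose $S$ independently at each $q_p$. Let $D_1$ lead to $q_+$, and let $D_2$ and $D_3$ lead to the sink. Lemma 5.1 applies to the $(n-2)m^2$ sets

$$D_0^{p-1}\cdot\{(y,y'):A(y)=\{i\},\ A(y')=\{j\}\}.\qquad∎$$

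Theorems 3.2, 4.2 and 5.2 together give the optimal number of queries over $\mathbb N^d$ and $\mathbb R_{\ge0}^d$, for every $d$, up to a factor $O(\log 2nl)$ that does not depend on $d$.

We turn to Boolean vectors. A *monotone term decision list* of length $s$ is a sequence of signed letters $t_1,\dots,t_s\in\{0,1\}^d$, together with a default sign. It gives $x$ the sign of the first $t_p\le x$, or the default if there is none. We view it as a language of one-letter words.

**Corollary 5.3 (Decision Lists).** *For every $d$, monotone term decision lists of length $s\ge2$ can be learned from $O(s^2\log s)$ minimal counter-examples, using symbolic automata as hypotheses. For $d=\lfloor s/2\rfloor^2$, a deterministic learner needs at least $\lfloor s/2\rfloor^2$ queries.*

*Proof.* The letters decided by one entry form a convex set. If it is nonempty, its least element is $t_p$, or $\mathbf 0$ for the default. So the language has type $(3,s+1)$, and Theorem 3.2 applies.

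For the lower bound, put $m=\lfloor s/2\rfloor$, arrange the coordinates in an $m\times m$ array, and let $S$ be a set of positions. Begin the list with $m$ negative entries, where the zeros of the $j$-th are the positions of $S$ in column $j$. Continue with $m$ positive entries, where the zeros of the $i$-th form row $i$. The default is negative.

A letter with a single zero is accepted exactly when that zero is outside $S$. Any other letter is accepted exactly when it has at least two zeros, all in one row. Apply Lemma 5.1 to the $m^2$ letters with a single zero. ∎

Finally, Theorem 3.2 depends on both of its structural assumptions.

**Proposition 5.4 (Role of the Assumptions).** *For every $k\ge1$, the following hold for deterministic learners.*

1. *There is a finite partially ordered alphabet, with a least element but without all joins, over which automata of type $(3,3)$ require $k$ queries.*
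2. *Over $\{0,1\}^{2^k}$, sets of one-letter words defined by Boolean formulas with $2k+1$ occurrences of cones require $2^k$ queries.*

*Proof.* For the first claim, take a least letter $\mathbf 0$, letters $a,x_1,\dots,x_k$, and a letter $t_S$ for each $S\subseteq\{1,\dots,k\}$. The only further relations are $a<x_i$ for all $i$, and $t_S<x_i$ for $i\in S$. The sets $B^+(t_S)$, $B^+(a)\setminus B^+(t_S)$ and the remaining letters form a monotone partition with three corners. The second block is $\{a\}\cup\{x_i:i\notin S\}$. Take it as the target and apply Lemma 5.1.

For the second claim, index the coordinates by $\sigma\in\{0,1\}^k$. Let $a_{p,\beta}$ be the indicator vector of $\{\sigma:\sigma_p=\beta\}$. The set

$$C=\bigcap_{p=1}^k\bigl(B^+(a_{p,0})\cup B^+(a_{p,1})\bigr)$$

consists of the letters with at most one zero. For any letter $t$, the set $C\setminus B^+(t)$ consists of the letters with exactly one zero, located at a coordinate where $t$ is 1. Lemma 5.1 applies with $2^k$ singletons. ∎

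## 6. Conclusion

Alphabet-independent learning from minimal counter-examples extends from layered partitions to all monotone partitions generated by finitely many corners, over any alphabet with a least element and joins. Over $\mathbb N^d$ and $\mathbb R_{\ge0}^d$, the number of queries per state is nearly linear in the number of corners up to dimension three, and nearly quadratic from dimension four on.

Two questions remain open. The first is whether the factor $\log 2l$ in Theorem 3.2 can be removed. The factor $\log n$ cannot be removed for learners that use only equivalence queries, since $\Omega(n\log n)$ least counter-examples are needed already over two letters [BBS00].

The second concerns computation. Algorithm 1 maintains exponentially many tables, and its hypotheses, including the last one, may be far larger than the target. We do not know whether membership queries allow the same class to be learned over $\mathbb N^d$ in polynomial time when the dimension is part of the input.
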